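# Robust Learning by Constraint Elicitation: Near-Optimal Samples and Attack Queries at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarially robust learning when the perturbation sets are unknown and can only be probed through an attack oracle. Montasser, Hanneke and Srebro (2021) introduced this model and asked how many samples and queries it requires. Their agnostic learners either double the optimal error or make exponentially many queries. For every binary class of VC dimension $d$ and Littlestone dimension $L$, we reach error $\mathrm{OPT}+\varepsilon$ with $\tilde O(d/\varepsilon^2)$ samples and $\tilde O(L/\varepsilon^2)$ queries. Both bounds are optimal in the worst case, up to logarithms. With $k$ labels the same algorithm reaches $(2-2/k)\mathrm{OPT}+\varepsilon$, and for $k\ge3$ any smaller factor requires $2^{\Omega(L)}$ queries. We also show that every class requires $\Omega(\log L)$ queries, improving the known $\Omega(\log\log L)$, and that some class attains this bound. Our approach parallels the fairness elicitation framework of Jung et al.

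## 1 Introduction

Most of the theory of adversarial robustness starts from a known set $\mathcal U(x)$ of perturbations of each input $x$. The perturbations that matter in practice, such as those a person would not notice, are hard to write down. Montasser, Hanneke and Srebro [MHS21] therefore proposed a model in which the learner only consults an *attack oracle*. Given a classifier and an example, the oracle returns a perturbation that fools the classifier, if there is one. They asked how many samples and queries are needed, and their bounds leave three questions open:

1. Can polynomially many queries achieve the optimal error, rather than twice the optimal error?
2. Can they do so from a sample whose size is governed by the VC dimension, rather than by the often much larger Littlestone dimension?
3. How many queries does *every* class need?

We answer all three. The problem has an analogue in algorithmic fairness, where the relation "these two individuals should be treated alike" is equally hard to write down. Jung, Kearns, Neel, Roth, Stapleton and Wu [JKN+19] never try to learn that relation. They treat each elicited pair as a linear constraint, with slack, on a *mixture* of classifiers. They solve the resulting program by no-regret play on its Lagrangian, whose multipliers turn the constraints into classification costs.

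We view the attack oracle as a stakeholder, and a successful attack as an elicited pair. The main new difficulty is statistical. The fairness loss of [JKN+19] converges uniformly at the VC rate, and the robust loss does not [MHS19]. We show that the multipliers still make the *optimal value* of the program generalize at that rate. We then turn this fact about values into a good classifier by solving logarithmically many programs, each regularized by twice the Lagrangian of the one before.

### 1.1 Results

**Our Model.** The learner knows a class $\mathcal H$ of VC dimension $d$, dual VC dimension $d^*$ and Littlestone dimension $L$. It receives i.i.d. examples, queries the oracle, and outputs a deterministic classifier. We compare its robust error with $\mathrm{OPT}$, the best robust error in $\mathcal H$. As in [MHS21], we count samples and queries and do not restrict computation. In our bounds, $\tilde O$ hides factors polylogarithmic in $L$, $1/\varepsilon$ and $1/\delta$.

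**Our Upper Bounds.** For binary labels the guarantees are as follows. The second row suppresses the dependence on $\varepsilon$.

| | Error | Samples | Queries |
|---|---|---|---|
| [MHS21] | $2\,\mathrm{OPT}+\varepsilon$ | $\tilde O(L/\varepsilon^2)$ | $\tilde O(L^2/\varepsilon^4)$ |
| [MHS21] | $\mathrm{OPT}+\varepsilon$ | $\tilde O(d\,d^{*2})$ | $2^{\tilde O(d^2d^{*2})}L$ |
| Theorem 4.1 | $\mathrm{OPT}+\varepsilon$ | $\tilde O(d/\varepsilon^2)$ | $\tilde O(L/\varepsilon^2)$ |
| Theorem 4.2 | $\mathrm{OPT}+\varepsilon$ | $O((d+\log\frac1\delta)/\varepsilon^2)$ | $\tilde O(d^*L/\varepsilon^4)$ |

Theorem 4.1 is the main result. In the realizable case it yields $\tilde O(d/\varepsilon)$ samples and $\tilde O(L+d/\varepsilon)$ queries. With $k$ labels, both theorems hold with error $(2-2/k)\mathrm{OPT}+\varepsilon$.

**Our Lower Bounds.** These hold even with unlimited samples. For $k\ge3$, beating the factor $2-2/k$ takes $\Omega(2^{L/2})$ queries. For $k=2$, some classes need $\Omega(L/\varepsilon^2)$ queries. Every binary class needs $\log_2L-O(1)$ queries even in the realizable case, where some class needs only $O(\log L)$ at constant accuracy.

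We do not determine whether the logarithmic factors in Theorem 4.1 can be removed.

### 1.2 Related Work

The closest work is [MHS21]. Besides the bounds above, it proves a lower bound of $\Omega(\log\log L)$ queries for every class and $\Omega(L)$ for thresholds. In the realizable case, $\tilde O(L/\varepsilon)$ samples and queries were known to suffice [MHS20].

For *known* perturbations, Montasser [Mon26] showed that bagging robust empirical risk minimizers needs a sample only linear in $d$, and Hanneke and Shaeiri [HS26] obtained the optimal rates. Theorem 4.2 transfers the bagging idea to attack oracles, and we claim no novelty for its statistical rate. Montasser also shows that $\Omega(d^*)$ calls to a robust ERM oracle are necessary, and $d^*$ can be exponential in $L$. Theorem 4.1 uses a different argument and shows that attack oracles face no such barrier.

Several of our tools are borrowed:

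- The relaxed robust loss of a mixture is due to Feige, Mansour and Schapire [FMS15]. Uniform convergence bounds for it grow with $|\mathcal U(x)|$ [AKM19].
- Lossless threshold rounding for two labels appears in [BGM23]. The factor $2-2/k$ parallels Hochbaum's rounding for vertex cover [Hoc83].
- Our regularizer follows Pisier's construction [Pis75]. Related regularizers for online learning appear in [SST11, GSJ24].
- Geometrically increasing regularization is used in [All18, FKT20], where the sample size is governed by the curvature of the regularizer. In our setting that would cost $L$ samples rather than $d$.
- Linearizing at the population optimum, as Lemma 4.3 does, is also a step in [CLY24].

## 2 Problem Formulation

Let $\mathcal X$ be a domain, which we take to be countable to avoid questions of measurability. Let $\mathcal Y$ be a set of $k\ge2$ labels, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two classifiers. There is an unknown distribution $\mathcal P$ on $\mathcal X\times\mathcal Y$, and each $x$ has an unknown perturbation set $\mathcal U(x)\ni x$. Define
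$$\mathrm{err}(f)=\Pr_{(x,y)\sim\mathcal P}\big[\exists z\in\mathcal U(x):f(z)\ne y\big],\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}(h).$$
A query is a triple $(g,x,y)$, where $g:\mathcal X\to\mathcal Y$ is arbitrary. The oracle returns some $z\in\mathcal U(x)$ with $g(z)\ne y$, or reports that none exists. As in [MHS21], its answer is a fixed function of the query.

We identify $h$ with the binary function $h(x,y)=\mathbf 1[h(x)=y]$. We let $d$, $d^*$ and $L<\infty$ be the VC, dual VC and Littlestone dimensions of this binary class. When $k=2$, the numbers $d$ and $L$ are the usual dimensions of $\mathcal H$, and $d^*$ is at most twice its dual VC dimension plus one. In general $1\le d\le L$, and $d^*<2^{d+1}$ [Ass83].

### 2.1 Relaxed Robust Loss

Let $\mathcal K$ be the closure of the convex hull of $\mathcal H$ in $[0,1]^{\mathcal X\times\mathcal Y}$ under pointwise convergence. This set is convex, compact and metrizable, and all continuity statements refer to this topology. For $p\in\mathcal K$, each $p(z,\cdot)$ is a distribution over labels. We write $\|\cdot\|$ for the supremum norm and set
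$$\ell_{z,y}(p)=1-p(z,y),\qquad \alpha(p;x,y)=\sup_{z\in\mathcal U(x)}\ell_{z,y}(p),\qquad F_{\mathcal P}(p)=\mathbb E_{(x,y)\sim\mathcal P}\,\alpha(p;x,y).$$
For a list $S$ of examples, $F_S$ denotes the corresponding average. Both $F_{\mathcal P}$ and $F_S$ are convex, lower semicontinuous and $1$-Lipschitz in $\|\cdot\|$. For $h\in\mathcal H$ we have $F_{\mathcal P}(h)=\mathrm{err}(h)$.

### 2.2 Tools

Besides the inequalities of Hoeffding, Azuma and McDiarmid, we use three known facts. Throughout, $C\ge1$ is an absolute constant.

**Fact 2.1** ([Tal94]). For a binary class of VC dimension $v$ and $n$ i.i.d. points, the largest difference between an empirical mean and the true mean has expectation at most $C\sqrt{v/n}$. With probability $1-\beta$ it is at most $C\sqrt{(v+\ln(1/\beta))/n}$.

**Fact 2.2** ([ABD+21]). Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and let each $w_t\in\mathcal X\times\mathcal Y$ be a function of $\xi_1,\dots,\xi_{t-1}$. Then $\mathbb E\sup_{h\in\mathcal H}\sum_{t\le T}\xi_th(w_t)\le C\sqrt{LT}$.

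**Fact 2.3** ([Fan53]). Let $\Lambda$ be a convex set. If a real function on $\mathcal K\times\Lambda$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal K}\sup_\Lambda$ and $\sup_\Lambda\min_{\mathcal K}$ coincide.

Appendix A derives the following lemma from Fact 2.2.

**Lemma 2.4.** Let $R=9C^2L$. There is a convex, lower semicontinuous $\Psi:\mathcal K\to[0,R]$, depending only on $\mathcal H$, such that for all $p,q\in\mathcal K$,
$$\Psi\Big(\frac{p+q}2\Big)\le\frac{\Psi(p)+\Psi(q)}2-\frac{\|p-q\|^2}4 .$$

We call $G$ *$\mu$-curved* if it equals $\mu\Psi$ plus a continuous affine function, where $\mu>0$.

**Lemma 2.5.** If $p$ minimizes a $\mu$-curved function $G$, and $\phi$ is $1$-Lipschitz in $\|\cdot\|$, then $G(p)+\phi(p)\le\inf_{\mathcal K}(G+\phi)+1/(2\mu)$.

*Proof.* Let $q\in\mathcal K$ and $r=\|p-q\|$. Since $G(p)\le G(\frac{p+q}2)$, Lemma 2.4 gives $G(q)\ge G(p)+\mu r^2/2$. Also $\phi(q)\ge\phi(p)-r$, and $\mu r^2/2-r\ge-1/(2\mu)$. ∎

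## 3 Empirical Risk Minimization

Fix a list $S=((x_i,y_i))_{i\le n}$ and a known $\mu$-curved function $G$. Minimizing $G+F_S$ amounts to the program
$$\min_{p\in\mathcal K,\ \alpha\in\mathbb R^n}\ G(p)+\frac1n\sum_i\alpha_i\qquad\text{such that}\quad \ell_{z,y_i}(p)\le\alpha_i\quad\forall i,\ \forall z\in\mathcal U(x_i). \tag{1}$$
Its constraints are hidden and must be elicited. We will need approximate solutions of both the program and its dual.

**Theorem 3.1.** Let $\rho,\beta\in(0,1/2]$. Suppose $T\ge\ln(1/\beta)/(2\rho^2)$ and $(1+\ln T)/(2\mu T)\le\rho$. Algorithm 1 makes $T\lceil\log_2(1/\rho)\rceil$ queries. It returns $\bar p\in\mathcal K$ and a continuous affine function $\bar\ell$ such that:

1. With probability $1-\beta$, we have $G(\bar p)+F_S(\bar p)\le\min_{\mathcal K}(G+\bar\ell)+3\rho$.
2. For each fixed $q\in\mathcal K$, with probability $1-\beta$ we have $\bar\ell(q)\le F_S(q)+\rho$.

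### 3.1 Outline of the Solution

In the Lagrangian of (1), minimizing over $\alpha_i$ forces the multipliers of example $i$ to sum to $1/n$. A dual strategy is therefore a distribution $\lambda_i$ on each $\mathcal U(x_i)$, and the Lagrangian becomes
$$G(p)+\frac1n\sum_i\mathbb E_{z\sim\lambda_i}\,\ell_{z,y_i}(p).$$
This is a regularized classification loss on weighted points.

In [JKN+19] the dual player runs a no-regret algorithm over a known list of constraints. We have no such list, and here the roles are reversed. The dual player best responds through the oracle, and the primal player runs regularized dual averaging [Xia10].

> **Algorithm 1: No-Regret Dynamics.** Input: $S,G,\rho,T$.
>
> For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $tG+\sum_{s<t}\ell_s$ over $\mathcal K$.
> 2. Draw $(x_t,y_t)$ uniformly from $S$.
> 3. Use Lemma 3.2 to find $z_t\in\mathcal U(x_t)$ with $\ell_{z_t,y_t}(p_t)\ge\alpha(p_t;x_t,y_t)-\rho$. Set $\ell_t=\ell_{z_t,y_t}$.
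>
> Output $\bar p=\frac1T\sum_tp_t$ and $\bar\ell=\frac1T\sum_t\ell_t$.

### 3.2 The Dual Player's Best Response

**Lemma 3.2.** Given any $p:\mathcal X\times\mathcal Y\to[0,1]$ and an example $(x,y)$, we can use $\lceil\log_2(1/\rho)\rceil$ queries to find $z\in\mathcal U(x)$ and $\hat\alpha\in[0,1]$ with
$$\hat\alpha-\rho\le\ell_{z,y}(p)\le\alpha(p;x,y)\le\hat\alpha .$$

*Proof.* Maintain an interval $[a,b]$ and a point $z\in\mathcal U(x)$ with $a\le\ell_{z,y}(p)$ and $\alpha(p;x,y)\le b$. Start from $[0,1]$ and $z=x$. Query a classifier that outputs $y$ exactly at the points $z'$ with $\ell_{z',y}(p)\le(a+b)/2$. If the oracle returns a point, take it as $z$ and raise $a$ to the midpoint. Otherwise lower $b$ to the midpoint. At the end, set $\hat\alpha=b$. ∎

### 3.3 The Primal Player's No-regret Updates

**Lemma 3.3.** Every run of Algorithm 1 satisfies
$$\frac1T\sum_t\big(G(p_t)+\ell_t(p_t)\big)\le\min_{\mathcal K}(G+\bar\ell)+\frac{1+\ln T}{2\mu T}.$$

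*Proof.* Let $m_t=\min_{\mathcal K}(tG+\sum_{s\le t}\ell_s)$, so that $m_0=0$. The function that $p_t$ minimizes is $t\mu$-curved. Lemma 2.5 with $\phi=\ell_t$ gives
$$m_t+\frac1{2t\mu}\ \ge\ tG(p_t)+\sum_{s\le t}\ell_s(p_t)\ \ge\ m_{t-1}+G(p_t)+\ell_t(p_t).$$
Sum over $t$ and divide by $T$. ∎

*Proof of Theorem 3.1.* Given the past, $\alpha(p_t;x_t,y_t)\in[0,1]$ has mean $F_S(p_t)$. By Azuma's inequality and step 3, with probability $1-\beta$,
$$\frac1T\sum_tF_S(p_t)\le\frac1T\sum_t\ell_t(p_t)+2\rho .$$
Lemma 3.3 and the convexity of $G+F_S$ now give the first claim. The second follows from $\ell_t(q)\le\alpha(q;x_t,y_t)$ and Hoeffding's inequality. ∎

## 4 Generalization

Let $\varepsilon,\delta\in(0,1/2]$.

**Theorem 4.1.** There is a learner that, with probability $1-\delta$, outputs $f$ with $\mathrm{err}(f)\le(2-2/k)\mathrm{OPT}+\varepsilon$. It makes $\tilde O(L/\varepsilon^2)$ queries and uses
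$$O\!\left(\frac{J^3\,(d+\log(J/\delta))}{\varepsilon^2}\right)\ \text{samples, where } J=O(\log(L/\varepsilon)).$$

**Theorem 4.2.** The same guarantee can be achieved with $O((d+\log(1/\delta))/\varepsilon^2)$ samples and $\tilde O(d^*L/\varepsilon^4)$ queries.

Together, the theorems give every class a polynomial-query learner whose sample bound does not involve $L$ at all. If $2^d\le L$, then $d^*<2L$ and we use Theorem 4.2. Otherwise $J=O(d+\log(1/\varepsilon))$ and we use Theorem 4.1. In both cases $O((d+\log\frac1{\varepsilon\delta})^4/\varepsilon^2)$ samples and $\tilde O(L^2/\varepsilon^4)$ queries suffice.

We prove Theorem 4.1 here and Theorem 4.2 in Appendix B.

### 4.1 The Optimal Value Generalizes

A solution of (1) may overfit badly. The next lemma shows that it gains very little objective value by doing so.

**Lemma 4.3.** Fix a $\mu$-curved $G$, and let $S\sim\mathcal P^n$ with $n\ge4C^2(d+\ln(1/\beta))/\rho^2$. With probability $1-\beta$,
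$$\min_{\mathcal K}(G+F_S)\ge\min_{\mathcal K}(G+F_{\mathcal P})-\rho .$$

*Proof.* Let $\lambda$ assign to every example $(x,y)$ a distribution $\lambda_{x,y}$ on $\mathcal U(x)$, and put
$$\ell^\lambda(p)=\mathbb E_{(x,y)\sim\mathcal P}\,\mathbb E_{z\sim\lambda_{x,y}}\,\ell_{z,y}(p).$$
This is affine in $\lambda$, and it is affine and continuous in $p$ by dominated convergence. Moreover $\sup_\lambda\ell^\lambda(p)=F_{\mathcal P}(p)$. By Fact 2.3 there is a $\lambda$, independent of $S$, with
$$\min_{\mathcal K}(G+\ell^\lambda)\ge\min_{\mathcal K}(G+F_{\mathcal P})-\rho/2 .$$

For the analysis only, draw $z_i\sim\lambda_{x_i,y_i}$ independently. The pairs $(z_i,y_i)$ are i.i.d. By Fact 2.1, with probability $1-\beta$ every $p\in\mathcal H$ satisfies
$$\frac1n\sum_i\ell_{z_i,y_i}(p)\ge\ell^\lambda(p)-\rho/2 .$$
Both sides are continuous and affine in $p$, so the inequality extends to $\mathcal K$. Its left side is at most $F_S(p)$. Add $G(p)$ and minimize. ∎

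### 4.2 From Values to Solutions

We start with a regularizer that is small at a good mixture but has little curvature. Each stage doubles the curvature while keeping the regularizer small at *some* good mixture. Once the curvature is large, the minimizer of the regularizer must itself be good.

> **Algorithm 2: Doubling the Lagrangian.**
>
> Set $J=\lceil\log_2(R/\varepsilon^2)\rceil$, $\rho=\varepsilon/J$, $\beta=\delta/(8J)$ and $n=\lceil4C^2(d+\ln(1/\beta))/\rho^2\rceil$. Let $G_0=\frac\varepsilon R(\Psi-\min\Psi)$.
>
> For $j=1,\dots,J$:
> 1. Draw a fresh sample $S_j\sim\mathcal P^n$.
> 2. Run Algorithm 1 on $S_j$ and $G_{j-1}$, with the least $T$ that Theorem 3.1 allows. Call its output $(\bar p_j,\bar\ell_j)$.
> 3. Set $G_j=2\big(G_{j-1}+\bar\ell_j-\min_{\mathcal K}(G_{j-1}+\bar\ell_j)\big)$.
>
> Output the minimizer $\hat p$ of $G_J$.

**Lemma 4.4.** With probability $1-\delta/2$, we have $F_{\mathcal P}(\hat p)\le\mathrm{OPT}+14\varepsilon$.

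*Proof.* By induction, $G_j$ is known to the learner, has minimum $0$, and is $\mu_j$-curved with $\mu_j=2^j\varepsilon/R$. Define
$$V_j=\min_{\mathcal K}(G_j+F_{\mathcal P}).$$
Since $G_0\le\varepsilon$, we have $V_0\le\mathrm{OPT}+\varepsilon$.

Condition on the first $j-1$ stages, and let $q$ attain $V_{j-1}$. The first claim of Theorem 3.1 and Lemma 4.3 give, with probability $1-2\beta$,
$$\min_{\mathcal K}(G_{j-1}+\bar\ell_j)\ \ge\ \min_{\mathcal K}(G_{j-1}+F_{S_j})-3\rho\ \ge\ V_{j-1}-4\rho .$$
The point $q$ does not depend on stage $j$. So the second claim of Theorem 3.1 and Hoeffding's inequality give, with probability $1-2\beta$,
$$G_{j-1}(q)+\bar\ell_j(q)\ \le\ G_{j-1}(q)+F_{\mathcal P}(q)+2\rho\ =\ V_{j-1}+2\rho .$$
Subtracting and doubling yields $G_j(q)\le12\rho$. Since $G_{j-1}(q)\ge0$, we also have $F_{\mathcal P}(q)\le V_{j-1}$. Therefore $V_j\le V_{j-1}+12\rho$.

By a union bound over the stages, $V_J\le\mathrm{OPT}+13\varepsilon$ with probability $1-\delta/2$. Finally, $G_J(\hat p)=0$ and $\mu_J\ge1/\varepsilon$. Lemma 2.5 with $\phi=F_{\mathcal P}$ gives $F_{\mathcal P}(\hat p)\le V_J+\varepsilon/2$. ∎

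### 4.3 Rounding

**Lemma 4.5.** Given $p\in\mathcal K$, we can use $O(\log(1/\delta)/\varepsilon^2)$ fresh samples, and $\lceil\log_2(1/\varepsilon)\rceil$ queries per sample, to find a classifier $f$ that satisfies $\mathrm{err}(f)\le(2-2/k)F_{\mathcal P}(p)+4\varepsilon$ with probability $1-\delta/2$.

*Proof.* For $\theta\in[1/2,1]$ and $c\in\mathcal Y$, let $f_{\theta,c}(z)$ be the unique label $y$ with $p(z,y)>\theta$ if there is one, and $c$ otherwise. Let $\hat\alpha=\hat\alpha(x,y)$ be the estimate of Lemma 3.2 at precision $\varepsilon$. The classifier $f_{\theta,c}$ can be fooled on $(x,y)$ only within the event
$$E_{\theta,c}=\{y\ne c,\ \hat\alpha\ge1-\theta\}\cup\{y=c,\ \hat\alpha\ge\theta\}.$$
Fix an example and draw $\theta$ and $c$ uniformly. The event then has probability
$$\Big(1-\frac1k\Big)\min(1,2\hat\alpha)+\frac1k\max(0,2\hat\alpha-1)\ \le\ \Big(2-\frac2k\Big)\hat\alpha .$$
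Hence some pair $(\theta,c)$ has $\mathcal P(E_{\theta,c})\le(2-2/k)F_{\mathcal P}(p)+2\varepsilon$.

On any $m$ examples these events form at most $(m+1)^2$ patterns, so their VC dimension is at most $5$. Choose the pair whose event is least frequent in the sample. By Fact 2.1, this loses at most a further $2\varepsilon$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.5 to $\hat p$. The resulting error is at most $(2-2/k)\mathrm{OPT}+32\varepsilon$, and we rescale $\varepsilon$. Algorithm 2 draws $Jn$ samples. In each stage the curvature $\mu$ satisfies $\mu\rho\ge\varepsilon^2/(RJ)$, so $T=\tilde O(L/\varepsilon^2)$. ∎

The boosting and compression argument of [MHS19, MHS21] now gives a fast rate.

**Corollary 4.6.** If some $h\in\mathcal H$ has $\mathrm{err}(h)=0$, then $\tilde O(d/\varepsilon)$ samples and $\tilde O(L+d/\varepsilon)$ queries suffice for error $\varepsilon$ with probability $1-\delta$.

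*Proof.* Draw $n\ge2$ examples and give each weight $1$. Repeat the following $r=\lceil9\ln n\rceil$ times. Run Theorem 4.1 on draws from the weighted sample, with accuracy $1/4$ and failure probability $\delta/(2r)$. Use $n$ queries to find the examples on which its output can be fooled, and double their weights.

If all runs succeed, the final total weight is at most $n(5/4)^r<2^{r/2}$. So more than half of the outputs are robustly correct on each example, and hence so is their plurality vote.

Fix the internal coins of the $r$ runs. The vote is then determined by the list of $m=\tilde O(d)$ examples supplied to them. Take a union bound over the possible lists of indices. The probability that some such vote is robustly correct on the whole sample, yet has error above $\varepsilon$, is at most $n^m(1-\varepsilon)^{n-m}$. This is at most $\delta/2$ for some $n=\tilde O(d/\varepsilon)$. ∎

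## 5 Lower Bounds

In this section the learner may be randomized, may output any classifier, and may draw any number of samples. It makes at most $Q$ queries.

### 5.1 The Factor $2-2/k$ Is Optimal

**Theorem 5.1.** Fix $k\ge3$, $1\le c<2-2/k$ and $0<\varepsilon<(2-2/k-c)/2$. For every $L$ there is a class of $2^L$ classifiers, with Littlestone dimension $L$, for which guaranteeing error $c\cdot\mathrm{OPT}+\varepsilon$ with probability $2/3$ requires $Q=\Omega(2^{L/2})$.

*Proof.* The construction is modeled on dictatorship tests from hardness of approximation. Choose $\eta>0$ with $c/2+\varepsilon<1-1/k-2\eta$. Let $N=2^L$ and $r=\lceil\sqrt{2N\ln(1/\eta)}\rceil$.

*The instances.* The domain consists of $\mathcal Y^N$ together with an anchor $x_{s,y}$ for each $s\subseteq[N]$ and $y\in\mathcal Y$. For $a\in[N]$, let $h_a(z)=z_a$ on $\mathcal Y^N$ and $h_a(x_{s,y})=y$. This class shatters $L$ points and has $2^L$ members, so its Littlestone dimension is $L$. Let $\mathcal P$ be uniform on the examples $(x_{s,y},y)$.

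Write $D_{s,y}(z)=\{j\in s:z_j\ne y\}$, and define
$$\mathcal U_*(x_{s,y})=\{x_{s,y}\}\cup\{z\in\mathcal Y^N:|D_{s,y}(z)|\le r\}.$$
Obtain $\mathcal U_a(x_{s,y})$ from this set by deleting every $z$ with $a\in D_{s,y}(z)$. All other perturbation sets are singletons. Under $\mathcal U_a$, the classifier $h_a$ is robustly correct whenever $a\in s$, so $\mathrm{OPT}\le1/2$. Every oracle returns the first valid answer in one fixed ordering of the domain. We draw $a$ uniformly.

*Queries reveal little.* Fix the learner's coins and samples, which are independent of $a$. Run it against $\mathcal U_*$, and call its output $f$. Since $\mathcal U_a\subseteq\mathcal U_*$, an answer in this run changes under $\mathcal U_a$ only if it is a point $z$, returned for some $x_{s,y}$, with $a\in D_{s,y}(z)$. So the learner also outputs $f$ under $\mathcal U_a$, for all but $Qr$ values of $a$.

*The output is bad for $\mathcal U_*$.* Let $\mathcal F_y$ be the family of sets $s$ such that $f\equiv y$ on $\mathcal U_*(x_{s,y})$. Take $s\in\mathcal F_y$ and $s'\in\mathcal F_{y'}$ with $y\ne y'$. Let $z$ equal $y$ on $s$ and $y'$ elsewhere. Then $D_{s,y}(z)=\emptyset$, so $f(z)=y$. Since $D_{s',y'}(z)=s\cap s'$, we must have $|s\cap s'|>r$.

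Thus $\mathcal F_y$ is at Hamming distance more than $r$ from the family of complements of members of $\mathcal F_{y'}$. Apply McDiarmid's inequality to the distance of a uniform set from $\mathcal F_y$. Whether the mean distance is above or below $r/2$, one of the two families has measure at most $e^{-r^2/(2N)}\le\eta$. So at most one $\mathcal F_y$ has measure above $\eta$, and the error of $f$ under $\mathcal U_*$ is at least $1-1/k-\eta$.

*The output is bad for most $\mathcal U_a$.* Fix one misclassified perturbation for each example on which $f$ fails. Each is missing from $\mathcal U_a$ with probability at most $r/N$. By Markov's inequality, the error of $f$ under $\mathcal U_a$ is at least $1-1/k-2\eta$, except with probability $r/(\eta N)$.

The learner therefore succeeds with probability at most $(Q+1/\eta)r/N$. This forces $Q=\Omega(\sqrt N)$. ∎

### 5.2 The Number of Queries Is Nearly Optimal

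Ordinary agnostic learning in VC dimension $d$ requires $\Omega(d/\varepsilon^2)$ samples when $\varepsilon,\delta<1/64$ [AB99, Theorem 5.2]. Taking $\mathcal U(x)=\{x\}$ shows that our binary sample bound is nearly optimal. The same fact also bounds the number of queries.

**Theorem 5.2.** For every $L$ there is a binary class of Littlestone dimension $L$ for which error $\mathrm{OPT}+\varepsilon$, with $\varepsilon<1/400$ and $\delta=1/200$, requires $Q=\Omega(L/\varepsilon^2)$.

*Proof.* Take $L$ free points, and anchors $x_{y,m}$ for $y\in\{0,1\}$ and $m\in\mathbb N$. Let $\mathcal H$ contain all classifiers that give each anchor $x_{y,m}$ the label $y$. Let $\mathcal P$ be uniform on the examples $(x_{y,m},y)$ with $m\le M$. Correcting a classifier on the anchors cannot increase its error below, so we may assume the output lies in $\mathcal H$.

Let $\mathcal P'$ be any distribution over labeled free points. For each anchor $x=x_{y,m}$, independently draw $(z,y')\sim\mathcal P'$. Set $\mathcal U(x)=\{x,z\}$ if $y'=y$, and $\mathcal U(x)=\{x\}$ otherwise. Free points have singleton perturbation sets.

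The robust error of each $h\in\mathcal H$ is an average of $2M$ independent bits, and its mean is half the ordinary error of $h$ under $\mathcal P'$. For large $M$, all $2^L$ averages are within $\varepsilon$ of their means with probability $199/200$.

Each query can be simulated with at most one new draw from $\mathcal P'$. So $Q$ draws yield excess error $6\varepsilon$ under $\mathcal P'$ with probability $99/100$, for a class of VC dimension $L$. ∎

### 5.3 A Tight Bound for Every Class

**Theorem 5.3.** Let $k=2$ and $L\ge3$, and consider instances with $\mathrm{OPT}=0$.

1. For every class of Littlestone dimension $L$, achieving error below $1/2$ with probability $2/3$ requires $Q\ge\log_2((L-2)/6)$.
2. For some class of Littlestone dimension $L$, $O(\log L\cdot\log(1/\delta)/\varepsilon)$ queries achieve error $\varepsilon$ with probability $1-\delta$.

*Proof of 1.* Take a shattered tree of depth $L$. Follow label $0$ from its root $x_0$, and label $1$ from the next node $x_1$. Continue along a uniformly random path $(z_1,\sigma_1),\dots,(z_m,\sigma_m)$, where $m=L-2$. Let $\mathcal P$ be uniform on $(x_0,0)$ and $(x_1,1)$. For $0\le t\le m$, put
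$$\mathcal U_t(x_y)=\{x_y\}\cup\{z_s:s\le t,\ \sigma_s=y\},$$
with singletons elsewhere. Each of these instances has $\mathrm{OPT}=0$. The oracle returns the first valid answer in the order $x_y,z_1,z_2,\dots$.

Fix the learner's coins and samples, and pad its run to exactly $Q$ queries. Under $\mathcal U_t$, let $f_t$ be its output, and let $b_t\in\{0,1\}^Q$ record which queries returned a point.

Suppose the runs under $\mathcal U_{t-1}$ and $\mathcal U_t$ differ. At the first difference, the former receives no point and the latter receives $z_t$. So $b_t$ is lexicographically larger than $b_{t-1}$. Hence $f_t\ne f_{t-1}$ for fewer than $2^Q$ values of $t$.

Both $f_{t-1}$ and $z_t$ are determined by $\sigma_1,\dots,\sigma_{t-1}$, so $f_{t-1}(z_t)=\sigma_t$ with probability $1/2$. For uniform $t\in[m]$ it follows that $\Pr[f_t(z_t)=\sigma_t]\le1/2+2^Q/m$. Error below $1/2$ requires $f_t(z_t)=\sigma_t$, and so $2^Q\ge m/6$.

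*Proof of 2.* Let $\mathcal X$ be the set of nodes of a complete binary tree of depth $L$. Let $\mathcal H$ consist of the indicators of its root-to-leaf paths. The Littlestone dimension is at most $\log_2|\mathcal H|=L$, and repeatedly presenting the left child of the current node shows that it equals $L$.

Draw $n=\lceil\ln(1/\delta)/\varepsilon\rceil$ examples. For each positive example, find its deepest perturbation with $O(\log L)$ queries, by applying Lemma 3.2 to the loss $\mathrm{depth}(z)/L$. Output the indicator of the path from the root to the deepest point found, or the zero classifier if there is no positive example.

This path is a prefix of the target path. So the output fails only on positive examples that have a perturbation deeper than all those seen. These examples have mass above $\varepsilon$ with probability at most $(1-\varepsilon)^n\le\delta$. ∎

## A Omitted Details in Section 2

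*Proof of Lemma 2.4.*

**Step 1: a stopped form of Fact 2.2.** We claim that every stopping time $\tau$ with $1\le\mathbb E\tau<\infty$ satisfies
$$\mathbb E\sup_h\sum_{t\le\tau}\xi_th(w_t)\le3C\sqrt{L\,\mathbb E\tau}. \tag{2}$$
Split time into blocks of length $T=\lceil\mathbb E\tau\rceil$, and bound the supremum by the sum of the suprema over blocks. Within a block, the supremum over $h$ of the partial sum is a submartingale. By optional stopping and Fact 2.2, each block that is entered contributes at most $C\sqrt{LT}$ in conditional expectation. The expected number of blocks entered is at most $1+\mathbb E\tau/T\le2$. Since $T\le2\mathbb E\tau$, this proves (2).

**Step 2: martingales in $\mathcal K$ have bounded variation.** Consider a finite martingale $p_t=p_{t-1}+\sigma_tv_t$, for $t=1,\dots,m$, with values in $\mathcal K$. Here the $\sigma_t$ are independent uniform signs, and $v_t$ depends only on earlier signs. We claim that $B=\mathbb E\sum_t\|v_t\|^2\le R$.

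Fix $\eta>0$. As functions of the earlier signs, choose $w_t$ with $|v_t(w_t)|\ge\|v_t\|-\eta$, and a nonzero rational $a_t$ within $\eta$ of $v_t(w_t)$. Let $u$ be a common denominator of the finitely many values $a_t$.

Generate $\sigma_t$ by running a simple random walk from $0$ until it reaches $\pm u|a_t|$, and writing its endpoint as $\sigma_tua_t$. Attach the point $w_t$ to every step of this walk. The concatenated walks have expected length $u^2\,\mathbb E\sum_ta_t^2$. Since $p_m\in\mathcal K$, inequality (2) gives
$$\mathbb E\sum_ta_tv_t(w_t)=\mathbb E\sum_t\sigma_ta_t\,p_m(w_t)\le\mathbb E\sup_h\sum_t\sigma_ta_t\,h(w_t)\le3C\sqrt{L\,\mathbb E\sum_ta_t^2}.$$
Letting $\eta\to0$ yields $B\le3C\sqrt{LB}$, so $B\le R$.

**Step 3: the regularizer.** Let $\Phi(p)\in[0,R]$ be the supremum of $B$ over all such martingales that start at $p$. A martingale starting at $(p+q)/2$ may first step to $p$ or $q$. Therefore
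$$\Phi\Big(\frac{p+q}2\Big)\ge\frac{\Phi(p)+\Phi(q)}2+\frac{\|p-q\|^2}4 .$$
Let $\Psi$ be the lower semicontinuous envelope of $R-\Phi$. Take sequences $p_n\to p$ and $q_n\to q$ along which $R-\Phi$ tends to $\Psi(p)$ and $\Psi(q)$. Their midpoints tend to $(p+q)/2$, and $\liminf\|p_n-q_n\|\ge\|p-q\|$. So $\Psi$ satisfies the inequality of the lemma. It is convex because it is midpoint convex and lower semicontinuous. ∎

## B Omitted Details in Section 4

*Proof of Theorem 4.2.* We combine Algorithm 1 with bagging [Mon26, HS26] and suffix averaging [ACSZ23]. We then pass to a sparse mixture by sampling, as in [JKN+19, MHS19].

Let $b=\lceil4C^2(d+\ln(8/\delta))/\varepsilon^2\rceil$, and fix $h\in\mathcal H$ with $\mathrm{err}(h)\le\mathrm{OPT}+\varepsilon$. For a list $B$ of $b$ examples, run Algorithm 1 with $G=\varepsilon\Psi/R$ and $\rho=\beta=\varepsilon$. This takes $\tilde O(L/\varepsilon^2)$ queries. Let $A(B)$ be its output $\bar p$, and let $a_B\in\mathcal K$ be the mean of $A(B)$. By Theorem 3.1, $F_B(A(B))\le F_B(h)+5\varepsilon$ with probability $1-2\varepsilon$. By convexity,
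$$F_B(a_B)\le F_B(h)+7\varepsilon. \tag{3}$$
For a longer list $S$, let $g_S$ be the average of $a_B$ over all its sublists of size $b$.

**Step 1: leave one out.** Fix a list $S$ of $m>2b$ examples, and let $S^{-i}$ omit the $i$th. Choose $z_i\in\mathcal U(x_i)$ with $\ell_{z_i,y_i}(g_{S^{-i}})\ge\alpha(g_{S^{-i}};x_i,y_i)-\varepsilon$. Let $B$ be a uniform set of $b$ indices. Exchanging the order of averaging gives
$$\frac1m\sum_i\ell_{z_i,y_i}(g_{S^{-i}})=\mathbb E_B\,\frac1{m-b}\sum_{i\notin B}\ell_{z_i,y_i}(a_B).$$

The mean outside $B$ minus the mean inside $B$ equals $m/(m-b)\le2$ times the overall mean minus the mean inside $B$. The expected supremum of the latter difference over $\mathcal H$, and hence over $\mathcal K$, is at most $C\sqrt{d/b}\le\varepsilon/2$. This follows from Fact 2.1, because sampling without replacement can only decrease the expectation of a convex function of a sum of vectors [GN10].

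The mean of $\ell_{z_i,y_i}(a_B)$ inside $B$ is at most $F_B(a_B)$. Together with (3), this gives
$$\frac1m\sum_i\alpha(g_{S^{-i}};x_i,y_i)\le F_S(h)+9\varepsilon. \tag{4}$$

**Step 2: high probability.** Draw examples $e_1,\dots,e_{3b}$, and let $S_t$ consist of the first $t$. Write $\operatorname{avg}$ for the average over $t\in\{2b,\dots,3b-1\}$. Put $X_t=\alpha(g_{S_t};e_{t+1})$ and $\bar g=\operatorname{avg}g_{S_t}$. Each of the following holds with probability $1-\delta/8$.

- $\operatorname{avg}F_{\mathcal P}(g_{S_t})\le\operatorname{avg}X_t+\varepsilon$, by Azuma's inequality.
- $\operatorname{avg}X_t\le\operatorname{avg}F_{S_{t+1}}(h)+10\varepsilon$. To see this, condition on the multiset $S_{t+1}$ and on $e_{t+2},\dots,e_{3b}$. These determine every $X_s$ with $s>t$, and the conditional mean of $X_t$ is the left side of (4) for $S=S_{t+1}$. Now apply Azuma's inequality in decreasing order of $t$.
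- $\operatorname{avg}F_{S_{t+1}}(h)\le\mathrm{err}(h)+\varepsilon$, by Hoeffding's inequality. The left side is a weighted mean of i.i.d. bits with weights at most $1/(2b)$.

By convexity, $F_{\mathcal P}(\bar g)\le\mathrm{OPT}+13\varepsilon$.

**Step 3: a sparse mixture.** The learner draws $M=\lceil4C^2(d^*+\ln(8/\delta))/\varepsilon^2\rceil$ independent copies of $A(B)$. For each copy it picks $t$ uniformly and then a uniform sublist $B$ of $S_t$ of size $b$. Let $\tilde g$ be the average of the copies. Given the sample, each copy has mean $\bar g$.

On a finite set $W\subseteq\mathcal X\times\mathcal Y$, each copy agrees with a finite mixture over $\mathcal H$. Draw one classifier from each of these mixtures. Jensen's inequality and Fact 2.1, applied to the dual class, give
$$\mathbb E\max_{w\in W}|\tilde g(w)-\bar g(w)|\le C\sqrt{d^*/M}\le\varepsilon/2 .$$
Let $W$ increase to $\mathcal X\times\mathcal Y$, and then apply McDiarmid's inequality. With probability $1-\delta/8$ we get $\|\tilde g-\bar g\|\le\varepsilon$.

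Thus $F_{\mathcal P}(\tilde g)\le\mathrm{OPT}+14\varepsilon$ with probability $1-\delta/2$. Round $\tilde g$ using Lemma 4.5, and rescale $\varepsilon$. The learner uses $O(b)$ samples and $M\cdot\tilde O(L/\varepsilon^2)=\tilde O(d^*L/\varepsilon^4)$ queries. ∎
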